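# Uniform Error of the Periodogram Estimate for a Fractional Derivative of a Spectral Function: the Critical Order and Beyond

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the limit law of the uniform error of the periodogram estimate for the derivative of order $\alpha\in[1/2,1)$ of the spectral function of a Gaussian stationary sequence.

At the critical order $\alpha=1/2$ the error is a non-Gaussian log-correlated field. Its normalized maximum is centered at $(\kappa+1/\kappa)\log n+\frac\kappa2\log\log n$ plus an explicit constant, where $\kappa$ is the top eigenvalue of a truncated Wiener–Hopf operator. The limit is a Gumbel law shifted by the logarithm of the mass of a *subcritical* Gaussian multiplicative chaos. For $\alpha>1/2$ the shift is deterministic.

We also obtain asymptotically exact confidence bands, and the exact minimax constant at the critical order.

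## 1. Notations. Statement of problem.

Fractional derivatives enter statistics through inverse problems of Abel type; see [19] for the calculus and [9] for estimation in white noise. For a spectral function they interpolate between two classical problems. At order 0 there is Ibragimov's functional central limit theorem [12]. At order 1 the periodogram is not even consistent.

Ostrovsky and Sirota [17] proposed to estimate the derivative of order $\alpha$ by a fractional integral of the periodogram, with a view to confidence regions in the uniform norm. They treated $\alpha<1/2$, where the rate is $1/\sqrt n$ and the limit is Gaussian. Their limiting variance diverges at $\alpha=1/2$.

**We find here the limit law of the uniform error of this estimate for every remaining order $1/2\le\alpha<1$.**

At $\alpha=1/2$ the normalized error is asymptotically normal at each fixed frequency and has logarithmic correlations. For Gaussian fields with such a covariance the maximum is $2\log n-\frac32\log\log n+O_P(1)$, and its fluctuations are governed by critical chaos [7], [16]. For the periodogram the leading constant, the second term and the chaos are all different.

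The closest earlier limit theorems concern the maximum of the periodogram itself [1], [6], [14], [22], and lag-window estimates in their Gaussian regime [15], [23]. We know of none for the orders considered here.

Some ingredients have precedents. Extreme eigenvalues are known to affect large deviations of Toeplitz forms [3], and a limiting integral operator determines the norm of a random Toeplitz matrix [20]. Cook and Zeitouni [5] found the leading order of the maximum of another log-correlated field with non-Gaussian tails. The chaos below belongs to Kahane's theory [13]; for constant spectral density it is that of the Riemann–Liouville field of [8]. Our proof uses the ideas behind Rice's formula and the Chen–Stein method [4].

Recall the Riemann–Liouville integral and derivative:
$$I^\beta[g](\lambda)=\frac1{\Gamma(\beta)}\int_0^\lambda\frac{g(t)\,dt}{(\lambda-t)^{1-\beta}},\qquad g^{(\alpha)}=\frac d{d\lambda}I^{1-\alpha}[g].\tag{1.1}$$

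We write $|g|_p$ for $L^p$ norms, $\|A\|$ for the operator norm and $\|A\|_p$ for Schatten norms. Inner products are linear in the second argument, and functions also denote multiplication operators. Positive constants $c,C$ may change from line to line.

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-D})$ for every $D$. An operator is *small* if $\|A\|_2\le Cn^{-c}$. We put $\delta_n=1/\log n$.

## 2. Main result: limit law of the uniform error.

Let $\eta_1,\dots,\eta_n$ be a segment of a real centered Gaussian stationary sequence, with ${\bf E}\eta_j\eta_{j+k}=\int_{-\pi}^\pi e^{ikt}f(t)\,dt$. The density $f$ is even and $2\pi$-periodic. As in [17], we suppose that for some $s\in(1/2,1)$ and $C_0>1$,
$$C_0^{-1}\le f\le C_0,\qquad |f(t)-f(u)|\le C_0|t-u|^s.\tag{2.1}$$
Since $f$ is even, we work on $[0,\pi]$. With $F=I^1[f]$ we have $F^{(\alpha)}=I^{1-\alpha}[f]$. The periodogram, the estimate and its normalized error are
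$$J_n(t)=\frac1{2\pi n}\Big|\sum_{k=1}^n\eta_ke^{ikt}\Big|^2,\qquad F_{n,\alpha}=I^{1-\alpha}[J_n],\tag{2.2}$$
$$X_n(\lambda)=n^{1-\alpha}\,\frac{F_{n,\alpha}(\lambda)-F^{(\alpha)}(\lambda)}{f(\lambda)}.\tag{2.3}$$

Fix $\alpha\in[1/2,1)$. Put $\nu=1$ if $\alpha=1/2$ and $\nu=0$ otherwise. Let $m(u)=2\pi u^{-\alpha}/\Gamma(1-\alpha)$ for $u>0$, and $m(u)=0$ for $u\le0$. Define a compact positive operator $K$ on $L^2[0,1]$ by
$$\langle\phi,K\phi\rangle=\frac1{2\pi}\int m(u)|\hat\phi(u)|^2du,\qquad\hat\phi(u)=\int_0^1\phi(x)e^{-iux}dx.\tag{2.4}$$
Its kernel is $|x-y|^{\alpha-1}\exp\big(\tfrac{i\pi}2(1-\alpha)\operatorname{sgn}(x-y)\big)$.

Let $\kappa=\kappa_1>\kappa_2\ge\dots$ be its eigenvalues; the strict inequality is proved below. Let $\phi$ be a unit eigenfunction for $\kappa$, let $S$ be multiplication by $x$, and let $\gamma$ be Euler's constant. Put
$$\theta=1/\kappa,\qquad\sigma^2=\langle S\phi,(\kappa-K)S\phi\rangle,$$
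$$d_\alpha=e^{-1-\nu/2}\,(4e^{\gamma-1})^{\nu\theta^2}\prod_{j\ge2}\frac{\exp(-\theta\kappa_j-\nu\theta^2\kappa_j^2/2)}{1-\theta\kappa_j},\tag{2.5}$$
$$b_n=\Big(\kappa+\frac\nu\kappa\Big)\log n+\frac\kappa2\log\log n+\kappa\log\bigg(\sigma d_\alpha\sqrt{\frac{1-\nu\theta^2}{\pi\kappa}}\bigg).\tag{2.6}$$
These constants do not depend on $f$.

For $\alpha>1/2$, let $\mathcal M$ be Lebesgue measure. For $\alpha=1/2$, take a standard Wiener process $W$ and define
$$\chi^r_\lambda(t)=\sqrt2\,\frac{f(t)}{f(\lambda)}\,\frac{1\{0<t<\lambda-r\}}{\sqrt{\lambda-t}},\tag{2.7}$$
$$\mathcal M_r(\Delta)=r^{\theta^2}\int_\Delta\exp\Big(\theta\int\chi_\lambda^r\,dW\Big)d\lambda,\qquad\mathcal M(\Delta)=\lim_{r\to0}\mathcal M_r(\Delta).\tag{2.8}$$
We show below that the limit exists in $L^2$ and is a.s. positive for every nondegenerate interval $\Delta$.

*Heuristic arguments.* At $\alpha=1/2$ the error at one frequency is nearly a weighted sum of centered exponential variables. The largest weight is $\kappa$, and the squared weights sum to about $2\log n$. So the cumulant function is about $t^2\log n$ for $t<1/\kappa$ and is infinite beyond. With $n$ frequencies this suggests a maximum near $\min_{t\le1/\kappa}(t+1/t)\log n$. Since $\kappa>1$, the minimum is at the endpoint, and not at the Gaussian value $t=1$.

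**Theorem 2.1.** *Assume (2.1) and $1/2\le\alpha<1$. For disjoint nondegenerate intervals $\Delta_1,\dots,\Delta_\ell\subset[0,\pi]$ and real $x_1,\dots,x_\ell$,*
$$\lim_{n\to\infty}{\bf P}\Big(\sup_{\Delta_j}|X_n|\le b_n+x_j,\ 1\le j\le\ell\Big)={\bf E}\exp\Big(-\sum_je^{-x_j/\kappa}\mathcal M(\Delta_j)\Big).\tag{2.9}$$
*In particular, with a standard Gumbel variable $\mathcal G$ independent of $W$,*
$$\sup_{[0,\pi]}|X_n|-b_n\ \xrightarrow{d}\ \kappa\big(\mathcal G+\log\mathcal M([0,\pi])\big).\tag{2.10}$$
*For $\alpha=1/2$ this holds jointly with the finite-dimensional convergence of $\sqrt n\,(I^1[J_n]-F)(\lambda)$ to $\sqrt{2\pi}\int_0^\lambda f\,dW$, with the same $W$.*

**Proof.**

**1. The top eigenvalue.** At $\alpha=1/2$ we have $\kappa\ge\langle1,K1\rangle=4\sqrt2/3$. Hence $2\nu\theta^2<1$ in all cases.

To prove that $\kappa$ is simple we adapt an argument of Trench [21] for Toeplitz matrices. The eigenspace $\mathcal E$ of $\kappa$ is the null space of the nonnegative form $\int(\kappa-m)|\hat\varphi|^2$. Suppose $\dim\mathcal E\ge2$. Then $\mathcal E$ contains $\varphi\ne0$ with $\hat\varphi(i)=0$. By the Paley–Wiener theorem, $\hat\varphi(u)=(u-i)\hat\psi(u)$ with $\psi\in L^2[0,1]$.

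The function $(u+i)\hat\psi=\hat\varphi+2i\hat\psi$ has the same modulus as $\hat\varphi$ on the real line. So it is the transform of an element of $\mathcal E$, and therefore so are $\hat\psi$ and $u\hat\psi$. It follows that $\int(\kappa-m)P|\hat\psi|^2=0$ for every polynomial $P$ of degree at most two. Take $P(u)=u(u-u_*)$, where $m(u_*)=\kappa$. The integrand is then positive a.e., a contradiction.

Since $S\phi$ is not a multiple of $\phi$, we get $\sigma>0$. Also $K\le\kappa_2+(\kappa-\kappa_2)\phi\phi^*$, so
$$\|K+e^{-iuS}Ke^{iuS}\|\le2\kappa_2+(\kappa-\kappa_2)\big(1+|\langle\phi,e^{iuS}\phi\rangle|\big).$$
The last inner product is the characteristic function of the density $|\phi|^2$. Hence, for every $U>0$,
$$\sup_{|u|\ge U}\|K+e^{-iuS}Ke^{iuS}\|<2\kappa.\tag{2.11}$$

**2. Quadratic forms.** Write $\eta_k=\int e^{-ikt}\sqrt{f(t)}\,\zeta(dt)$, where $\zeta$ is Gaussian white noise on the circle with $\zeta(-dt)=\overline{\zeta(dt)}$ and ${\bf E}|\zeta(dt)|^2=dt$. On $(0,\pi)$ it is a circular complex white noise.

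For a self-adjoint operator $A$ of finite rank, put $Q(A)=\langle\zeta,A\zeta\rangle-\operatorname{tr}A$. The Hanson–Wright inequality [18] gives
$${\bf P}(|Q(A)|>y)\le2\exp\big(-c\min(y^2/\|A\|_2^2,\ y/\|A\|)\big).\tag{2.12}$$
In particular, if $A$ is small, then $|Q(A)|\le n^{-c}$ w.o.p.

If $A$ is supported in $L^2(0,\pi)$, then $Q(A)$ is a sum of independent centered standard exponential variables, weighted by the eigenvalues of $A$. In that case $\operatorname{Var}Q(A)=\|A\|_2^2$, and
$$\log{\bf E}e^{Q(A)}=\tfrac12\|A\|_2^2+O(\|A\|_3^3)\qquad\text{if }\|A\|\le1-c.\tag{2.13}$$

Let $\Pi$ be the projection onto the span of $e_j=e^{ijt}/\sqrt{2\pi}$, $1\le j\le n$. Then $|\Pi\sqrt f\zeta|^2=nJ_n/2\pi$. With distances measured on the circle,
$$|\Pi(t,u)|\le C\min(n,|t-u|^{-1}),$$
$$\|\Pi g\Pi\|\le|g|_\infty,\qquad\|\Pi g\Pi\|_1\le n|g|_1,\qquad\|\Pi g\Pi\|_2\le\sqrt n\,|g|_2.\tag{2.14}$$

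Put $g_\lambda(t)=m(n(\lambda-t))1\{t>0\}$. We have ${\bf E}J_n=\Phi_n*f=f+O(n^{-s})$, where $\Phi_n$ is Fejér's kernel. Therefore
$$X_n(\lambda)=Q(A_\lambda)+O(n^{1-\alpha-s}),\qquad A_\lambda=\sqrt f\,\Pi g_\lambda\Pi\sqrt f/f(\lambda).\tag{2.15}$$
Splitting $g_\lambda$ at $\lambda-j/n$ gives one part of trace norm $O(j^{1-\alpha})$ and one of operator norm $O(j^{-\alpha})$. So the $j$-th eigenvalue of $\Pi g_\lambda\Pi$ is at most $Cj^{-\alpha}$. In particular $\|A_\lambda\|\le C$ and $\|A_\lambda\|_2^2\le C\log n$.

Gaussian tails and Bernstein's inequality for trigonometric polynomials give $|J_n|_\infty\le\log^2n$ w.o.p. On this event, with $d=|\lambda-\lambda'|$,
$$|X_n(\lambda)-X_n(\lambda')|\le C\big((nd)^{1-\alpha}+n^{1-\alpha}d^s\big)\log^2n.\tag{2.16}$$
Thus suprema may be computed, up to $\delta_n$, on a net of mesh $n^{-1-\epsilon}$, for any fixed $\epsilon>0$.

**3. The contribution of nearby frequencies.** Let $a\in(0,1/10)$; it will be fixed in step 5. Put
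$$N=\lceil n^{1-a}\rceil,\quad L=\lceil n^a\rceil,\quad\tau=\pi/N,\quad\rho=L\tau,\quad R=n\rho\asymp n^{2a}.$$
For $\lambda\ge\rho$ let $g^0_\lambda=g_\lambda1_{(\lambda-\rho,\lambda)}$. In the basis $(e_j)$, the operator $\Pi g_\lambda^0\Pi$ has matrix $e^{-in\lambda S_n}K_n^0e^{in\lambda S_n}$, where
$$S_n=\operatorname{diag}(j/n),\qquad(K^0_n)_{jl}=\frac1n\,q_R\Big(\frac{j-l}n\Big),\qquad q_R(x)=\frac1{2\pi}\int_0^Rm(u)e^{iux}du.$$

Identify $\mathbb C^n$ with step functions in $L^2[0,1]$. The bound $|q_R'|\le CR^2$ and Plancherel's theorem give $\|K_n^0-K\|\le C(R^2/n+R^{-\alpha})$. Put
$$\beta_n=\kappa/\|K_n^0\|=1+O(n^{-c}),\qquad K_n=\beta_nK_n^0,\qquad K_n(u)=e^{-iuS_n}K_ne^{iuS_n}.$$
The eigenvalues $a_j$ of $K_n$ satisfy $a_1=\kappa$, $a_j\to\kappa_j$ and $a_j\le Cj^{-\alpha}$. Its unit top eigenvector $v$ tends to $\phi$ up to a phase. Hence $\sigma_n^2:=\langle S_nv,(\kappa-K_n)S_nv\rangle\to\sigma^2$.

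At $\alpha=1/2$, the explicit formula for $|\Pi(t,u)|^2$ gives
$$\begin{aligned}\|K_n^0\|_2^2&=\frac{1+O(\rho^2)}\pi\int_0^R\!\!\int_0^R\frac{2(1-\cos(u-u'))}{(u-u')^2}\frac{du\,du'}{\sqrt{uu'}}\\&=\frac{4+O(\rho^2)}\pi\int_0^R\frac{1-\cos w}{w^2}\log\frac{(\sqrt R+\sqrt{R-w})^2}{w}\,dw\\&=2\log(4R)+2\gamma-2+o(1).\end{aligned}\tag{2.17}$$
Here we used that the integrals of $(1-\cos w)/w^2$ against $1$ and $\log w$ over $(0,\infty)$ are $\pi/2$ and $\pi(1-\gamma)/2$. By dominated convergence, the product in (2.5) converges and, for every $\alpha\in[1/2,1)$,
$$e^{-1}\prod_{j\ge2}\frac{e^{-\theta a_j}}{1-\theta a_j}=(d_\alpha+o(1))R^{\nu\theta^2}.\tag{2.18}$$

Each differentiation of $K_n(u)$ multiplies its $(j,l)$ entry by $-i(j-l)/n$. Moreover $|q_R(x)|\le C|x|^{\alpha-1}$, uniformly in $R$. So $K_n'(u),K_n''(u),K_n'''(u)$ have trace zero and bounded Hilbert–Schmidt norms. Direct calculation gives
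$$K_n'(0)v=-i(\kappa-K_n)S_nv\perp v,\qquad\langle v,K_n''(0)v\rangle=-2\sigma_n^2.$$
We can therefore fix $U\in(0,1)$, depending only on $\alpha$, such that for large $n$
$$\langle v,K_n''(u)v\rangle\le-\sigma^2\qquad(|u|\le U).\tag{2.19}$$

**4. Localization.** Divide $[0,\pi)$ into bands $B_l=[\lambda_l,\lambda_{l+1})$, where $\lambda_l=l\tau$. Put $\Pi_l=1_{B_l}\Pi1_{B_l}$ and $V_l=Q(\Pi_l)$. The $V_l$ are independent and identically distributed. By (2.14), $\|1_{B_l}\Pi1_{B_l^c}\|_2^2\le C\log n$. Hence $\operatorname{Var}V_l=n\tau/2\pi+O(\log n)$.

We need two approximations. First, if $g\ge0$ and $\|\Pi g\Pi\|\le C$, then
$$\|\sqrt f\,\Pi g\Pi\sqrt f-\Pi fg\Pi\|_2\le C|g|_1^{1/2}.\tag{2.20}$$
Indeed, $\sqrt f\,\Pi\sqrt g$ and $\Pi\sqrt{fg}$ have bounded norms. Their difference has kernel $(\sqrt{f(t)}-\sqrt{f(u)})\Pi(t,u)\sqrt{g(u)}$, whose squared $L^2$ norm is at most $C|g|_1$ because $2s>1$.

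Second, for a real step function $\bar g=\sum c_l1_{B_l}$,
$$\Big\|\Pi\bar g\Pi-\sum c_l\Pi_l\Big\|_2^2\le C\log n\sum c_l^2.\tag{2.21}$$
Indeed, with $D=\sum c_l1_{B_l}\Pi1_{B_l^c}$, the operator on the left equals $D+(D^*-D)\Pi$.

Call $k$ *inner* if $L\le k<N-L$. For inner $k$ and $\lambda\in B_k$ define
$$\Omega_k=\bigcup_{|l-k|\le L}B_l,\qquad c_{kl}=m(n(\lambda_k-\lambda_l))\frac{f(\lambda_l)}{f(\lambda_k)}\quad(0\le l<k-L),$$
$$\hat A_\lambda=\beta_n1_{\Omega_k}\Pi g_\lambda^0\Pi1_{\Omega_k}+\sum_lc_{kl}\Pi_l,\qquad\hat X(\lambda)=Q(\hat A_\lambda),\qquad Y_k=\sum_lc_{kl}V_l.\tag{2.22}$$
Thus on $B_k$ the field $\hat X$ is the sum of $Y_k$ and a term depending only on the noise in $\Omega_k$.

We claim that $A_\lambda-\hat A_\lambda$ is small. By (2.20) we may replace $A_\lambda$ by $\Pi g_\lambda f\Pi/f(\lambda)$. In the near part, replacing $f/f(\lambda)$ by 1 costs $O(R^{1-\alpha}\rho^s)$ in trace norm, and inserting $\beta_n$ is also a small change. Since $\Omega_k\supset[\lambda-\rho,\lambda+\rho]$,
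$$\big\|1_{\Omega_k^c}\Pi(g_\lambda^0)^{1/2}\big\|_2^2\le C\int g_\lambda^0(t)\min\big(n,1/\operatorname{dist}(t,\Omega_k^c)\big)dt\le CR^{-\alpha}\log n.$$
So the factors $1_{\Omega_k}$ may be inserted too.

For the far part, put $\bar g_k=\sum_lc_{kl}1_{B_l}$. This approximates $(g_\lambda-g_\lambda^0)f/f(\lambda)$ with relative error $O(L^{-1}+\tau^s)$, except on one interval of length at most $\tau$ next to $\lambda-\rho$. Also $n|g_\lambda-g_\lambda^0|_2^2\le C\log n$. Hence
$$n\,\big|(g_\lambda-g_\lambda^0)f/f(\lambda)-\bar g_k\big|_2^2\le C(L^{-2}+\tau^{2s})\log n+C/L,\qquad\sum_lc_{kl}^2\le\frac{C\log n}{n\tau}.$$
Now (2.14) and (2.21) prove the claim.

Within each band $\hat X$ satisfies (2.16), by the same proof. Applying (2.12) on a net of mesh $n^{-2}$, we obtain
$$|X_n-\hat X|\le\delta_n\quad\text{on all inner bands, w.o.p.}\tag{2.23}$$

The operator $\sum_lc_{kl}\Pi_l$ has norm $O(R^{-\alpha})$. For $\alpha>1/2$ we have $\operatorname{Var}Y_k=O(R^{1-2\alpha})$. For $\alpha=1/2$ the estimates above give, uniformly in $\lambda\in B_k$ and $\lambda'\in B_j$,
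$$\operatorname{Cov}(Y_k,Y_j)=\langle\chi^\rho_\lambda,\chi^\rho_{\lambda'}\rangle+o(1),\qquad\operatorname{Var}Y_k=2\log(\lambda_k/\rho)+O(1).\tag{2.24}$$

**5. Rough tail bounds.** Fix a real $x$. The two terms of $\hat A_\lambda$ have disjoint supports, so for large $n$
$$\|\hat A_\lambda\|\le\kappa,\qquad\|\hat A_\lambda\|_2^2\le2\nu\log n+C,\qquad\|\hat A_\lambda\|_3\le C.$$
By (2.13), for fixed $t\in(0,\theta)$,
$${\bf P}(\hat X(\lambda)>b_n+x)\le C_t\,n^{e(t)},\qquad e(t)=\nu t^2-t(\kappa+\nu\theta).$$
Here $e(\theta)=-1$ and $e'(\theta)=\nu\theta-\kappa<0$. Letting $t\uparrow\theta$ gives
$${\bf P}(\hat X(\lambda)>b_n+x)\le n^{-1+o(1)}.\tag{2.25}$$

Now let $U/2\le n|\lambda-\lambda'|\le2n^{4a}$, and consider $(\hat A_\lambda+\hat A_{\lambda'})/2$. It obeys the same two Schatten bounds. We have $\|\hat A_\lambda-\beta_n\Pi g_\lambda^0\Pi\|\to0$ and $\|S_n-S\|\le1/n$. So by (2.11) its operator norm is at most $\kappa'+o(1)$, with $\kappa'=\kappa'(\alpha)<\kappa$. The same exponential bound now applies with some $t>\theta$. Consequently, for some $c_1=c_1(\alpha)>0$,
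$${\bf P}\big(\min(\hat X(\lambda),\hat X(\lambda'))>b_n+x\big)\le Cn^{-1-c_1}.\tag{2.26}$$

Since $\hat A_\lambda\ge0$, we also have ${\bf P}(\hat X(\lambda)<-y)\le\exp(-y^2/(2\|\hat A_\lambda\|_2^2))$. At $y=b_n+x$ this is $O(n^{-1-c_1})$, after decreasing $c_1$; for $\alpha=1/2$ the reason is that $\kappa+1/\kappa>2$. Finally, (2.12) and (2.15) give ${\bf P}(|X_n(\lambda)|>b_n+x)\le Cn^{-c_2}$ for every $\lambda\in[0,\pi]$.

Neither $c_1$ nor $c_2$ depends on $a$. Fix $a<\min(c_1/8,\,c_2/4,\,1/10)$. Union bounds on nets, justified by (2.16) and (2.23), yield three facts.

*(a)* With probability tending to one, $|X_n|\le b_n+x$ outside the inner bands, and $X_n\ge-b_n-x$ everywhere. Indeed, a net of mesh $n^{-1-a}$ has $O(n^{3a})$ points outside the inner bands and $O(n^{1+a})$ points in all.

*(b)* Let $\mathcal D_k$ be the event that $\hat X>b_n+x$ at some $\lambda\in B_k$ and at some $\lambda'$ with $U\le n|\lambda-\lambda'|\le n^{4a}$. The same net has $O(n^{7a})$ relevant pairs, so
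$${\bf P}(\mathcal D_k)\le Cn^{-1-a}.\tag{2.27}$$

*(c)* Using (2.25) and mesh $n^{-1-a/4}$,
$${\bf P}\Big(\sup_{n|\lambda-\lambda_k|\le U}\hat X(\lambda)>b_n+x\Big)\le Cn^{-1+a/2}.\tag{2.28}$$

Both (2.27) and (2.28) are $o(\tau)$.

**6. Exceedance in one band.** Let $\mathcal F_k$ be generated by the noise in $(0,\pi)\setminus\Omega_k$, and put
$$\mu_k=\tau\rho^{\nu\theta^2}e^{\theta Y_k}.$$
This variable is $\mathcal F_k$-measurable, and ${\bf E}\mu_k\le C\tau$ by (2.13) and (2.24). We prove that, for each fixed $x$,
$$\sum_{k\text{ inner}}{\bf E}\Big|{\bf P}\Big(\sup_{B_k}\hat X>b_n+x\ \Big|\ \mathcal F_k\Big)-e^{-\theta x}\mu_k\Big|\longrightarrow0.\tag{2.29}$$

Complete the noise in $\Omega_k$, by independent noise, to a circular complex white noise on the whole circle. Its coordinates along $e_1,\dots,e_n$ form a standard complex Gaussian vector $\xi$ independent of $\mathcal F_k$. Put
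$$T(u)=\langle\xi,K_n(u)\xi\rangle-\operatorname{tr}K_n+Y_k-b_n.$$
Given $\mathcal F_k$, this process is smooth and stationary. The estimates of step 4 show that $|T(n\lambda)+b_n-\hat X(\lambda)|\le\delta_n$ on $B_k$ w.o.p.

Let $\psi$ be the uniform density on a fixed interval $[y,y+\epsilon]$, and $\Psi$ its distribution function. Let $[u_0,u_1]$ be the closure of $nB_k$. Differentiating the running maximum gives
$$\Psi\Big(\max_{[u_0,u_1]}T\Big)=\Psi(T(u_0))+\int_{u_0}^{u_1}\psi(T(u))\,T'(u)^+\,1\Big\{T(u)=\max_{[u_0,u]}T\Big\}du.$$
The first term has mean $o(\tau)$ by (2.25).

Suppose $T'(u)>0$ and $T''<0$ on $[u-U,u]$, but the indicator vanishes. Then $T$ exceeds $T(u)$ somewhere in $[u_0,u-U)$. By (2.27), and since $|T'(u)|\le\log^2n$ w.o.p., such points contribute $O(\tau n^{-a}\log^2n)$ to the mean.

Let $H$ be $\mathcal F_k$-measurable with $0\le H\le1$. It follows that ${\bf E}[H\Psi(\max T)]$ lies, up to $o(\tau)$, between the two values of
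$$n\tau\,{\bf E}\big[H\psi(T(0))\,T'(0)^+1_{\mathcal C}\big],\tag{2.30}$$
where $\mathcal C$ is either the sure event or $\{T''<0\text{ on }[-U,0]\}$.

To evaluate (2.30), write $\xi=\sqrt h\,e^{i\omega}v+\xi^\circ$ with $\xi^\circ\perp v$. Here $h$ is standard exponential, $\omega$ is uniform, and $h,\omega,\xi^\circ$ are independent. Then
$$T(0)=\kappa(h-1)+Q^\circ+Y_k-b_n,\qquad Q^\circ=\langle\xi^\circ,K_n\xi^\circ\rangle-\sum_{j\ge2}a_j.$$
Integrate over $h$, using $t=T(0)$ as the variable, so that $h=h_t:=1+\theta(b_n+t-Q^\circ-Y_k)$. The expectation in (2.30) becomes
$$\theta e^{-1-\theta b_n}\,{\bf E}e^{\theta Q^\circ}\,{\bf E}e^{\theta Y_k}\int\psi(t)e^{-\theta t}\,\tilde{\bf E}\big[H\,1\{h_t>0\}\,T'(0)^+1_{\mathcal C}\big]dt.\tag{2.31}$$
Here $\tilde{\bf P}$ has density proportional to $e^{\theta(Q^\circ+Y_k)}$, and $T$ is evaluated with $h=h_t$.

Under $\tilde{\bf P}$, the objects $\xi^\circ,\omega,\mathcal F_k$ remain independent. The vector $\xi^\circ$ is circular Gaussian with covariance $\Xi$, equal to $(1-\theta K_n)^{-1}$ on $v^\perp$ and to zero on $v$. The spectral gap gives $\|\Xi\|\le C$ and $\|\Xi-1\|_2^2\le C\log n$.

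A standard exponential variable with weight $w$ has mean $(1-\theta w)^{-1}$ and variance $(1-\theta w)^{-2}$ after this tilting. So $Q^\circ+Y_k$ has tilted mean $2\nu\theta\log(n\lambda_k)+O(1)$ and tilted variance $O(\log n)$. Therefore $h_t/\log n$ is bounded in $L^2(\tilde{\bf P})$ for all inner $k$. Uniformly for $\lambda_k\ge\delta_n$ and $t\in[y,y+\epsilon]$,
$$h_t/\log n\to1-\nu\theta^2>0\quad\text{in }L^2(\tilde{\bf P}).$$

The first derivative is
$$T'(0)=2\sqrt h\,\operatorname{Re}\langle\xi^\circ,e^{i\omega}K_n'(0)v\rangle+\langle\xi^\circ,K_n'(0)\xi^\circ\rangle.$$
The last term has bounded variance. Its mean $\operatorname{tr}(\Xi K_n'(0))$ is zero, since $\Xi$ commutes with $K_n$. The real part in the first term is centered normal and independent of $H$, with variance
$$\tfrac12\langle K_n'(0)v,\Xi K_n'(0)v\rangle=\kappa\sigma_n^2/2.$$

For the second derivative,
$$T''(u)=h\langle v,K_n''(u)v\rangle+2\sqrt h\,\operatorname{Re}\langle\xi^\circ,e^{i\omega}K_n''(u)v\rangle+\langle\xi^\circ,K_n''(u)\xi^\circ\rangle.$$
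The last term has bounded variance and mean $\operatorname{tr}((\Xi-1)K_n''(u))=O(\sqrt{\log n})$. The coefficient of $\sqrt h$ is bounded in $L^2$. The $u$-derivatives of these two quantities satisfy the same bounds. Integrating them shows that the last two terms are $O_{\tilde P}(\sqrt{\log n})$ uniformly on $[-U,0]$. By (2.19), the concavity event has tilted probability tending to one when $\lambda_k\ge\delta_n$.

Since $T'(0)1\{h_t>0\}/\sqrt{\log n}$ is bounded in $L^2(\tilde{\bf P})$, the inner expectation in (2.31) is always $O(\sqrt{\log n})$. For $\lambda_k\ge\delta_n$ and either choice of $\mathcal C$, it equals
$$\sigma\sqrt{\kappa(1-\nu\theta^2)\log n/\pi}\ \big(\tilde{\bf E}H+o(1)\big),$$
uniformly in $H$. Substituting (2.18) and (2.6), we find that (2.30) equals
$${\bf E}[H\mu_k]\int\psi(t)e^{-\theta t}dt+o(\tau).$$
For $\lambda_k<\delta_n$ the error is $O(\tau)$, and these errors sum to $O(\delta_n)$.

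Finally, $1\{z>y+\epsilon\}\le\Psi(z)\le1\{z>y\}$. Take $y=x+\epsilon$ and $y=x-2\epsilon$, sum over $k$, and let $\epsilon\to0$ after $n\to\infty$. Uniformity in $H$ gives (2.29).

**7. The chaos.** Let $\alpha=1/2$. For $t<\lambda<\lambda'$ we have $f(t)^2/(f(\lambda)f(\lambda'))=1+O((\lambda'-t)^s)$. Integration gives
$$0\le\langle\chi^r_\lambda,\chi^{r'}_{\lambda'}\rangle\le2\log\frac1{|\lambda-\lambda'|}+C,\tag{2.32}$$
and for $\lambda\ne\lambda'$ the inner product converges as $r,r'\to0$. The density $r^{\theta^2}\exp(\theta^2|\chi^r_\lambda|_2^2/2)$ of ${\bf E}\mathcal M_r$ is uniformly bounded and has a positive limit for $\lambda>0$.

Thus ${\bf E}[\mathcal M_r(d\lambda)\mathcal M_{r'}(d\lambda')]$ has a convergent density dominated by $C|\lambda-\lambda'|^{-2\theta^2}$. This is integrable by step 1, so $\mathcal M_r(\Delta)$ is Cauchy in $L^2$.

For positivity, expand the noise $dW$ in a bounded orthonormal basis. Since $|\chi^r_\lambda|_1\le C$, deleting finitely many terms changes $\mathcal M_r$ by a factor bounded above and below uniformly in $r$. Hence $\{\mathcal M(\Delta)>0\}$ is a tail event. It has probability one because ${\bf E}\mathcal M(\Delta)>0$.

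Now put
$$w_l=\sqrt{2\pi/n}\,V_l,\qquad W_n(\lambda)=\sum_{\lambda_l<\lambda}w_l,\qquad M_n(\Delta)=\sum_{B_k\subset\Delta}\mu_k,$$
where the last sum is over inner $k$. We have ${\bf E}w_l^2\sim\tau$ and ${\bf E}w_l^4\le C\tau^2$. So $W_n\to W$ in finite-dimensional distributions.

Define $M_n^r$ like $M_n$, replacing $\rho^{\theta^2}$ by $r^{\theta^2}$ and keeping in $Y_k$ only the terms with $\lambda_l<\lambda_k-r$. The operators occurring in the second moments of these sums have $\|\cdot\|_3^3=O(R^{-1/2}\log n)$. So (2.13) and (2.24) give, uniformly,
$${\bf E}\mu_k\mu_j=(1+o(1))\,{\bf E}[\mathcal M_\rho(B_k)\mathcal M_\rho(B_j)].$$
The same comparison holds when one or both cutoffs are replaced by a fixed $r$. Therefore
$${\bf E}(M_n(\Delta)-M_n^r(\Delta))^2\to{\bf E}(\mathcal M(\Delta)-\mathcal M_r(\Delta))^2,$$
and the right side vanishes as $r\to0$.

For fixed $r$, the kernels $\chi^r_\lambda$ form a compact subset of $L^2$. Replace them by their averages over a fixed fine partition. This changes $M_n^r(\Delta)$ and $\mathcal M_r(\Delta)$ arbitrarily little in $L^1$, because the exponentials have bounded second moments. After the replacement, $M^r_n(\Delta)$ is a Riemann sum depending on finitely many increments of $W_n$, and it converges in law jointly with $W_n$. We conclude that
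$$\big(W_n,(M_n(\Delta_j))_j\big)\xrightarrow{d}\big(W,(\mathcal M(\Delta_j))_j\big),\tag{2.33}$$
with $W_n$ evaluated at finitely many points.

Moreover, $M_n([0,\pi])$ is bounded in $L^2$. The quantity $M_n^*=\max_j\sum_{|k-j|\le L^2}\mu_k$ satisfies
$${\bf E}(M_n^*)^2\le\sum_{|k-k'|\le2L^2}{\bf E}\mu_k\mu_{k'}\le C(L^2\tau)^{1-2\theta^2}\to0.$$

For $\alpha>1/2$ we have $\mu_k/\tau\to1$ in $L^2$, uniformly in $k$. The same conclusions then hold with $W_n$ and $W$ omitted.

**8. The conditional Poisson law.** In this step, band indices range over inner bands contained in one of the $\Delta_j$. For $B_k\subset\Delta_j$ put $x(k)=x_j$, and define
$$Z_k=\sup_{B_k}\hat X-b_n-x(k),\qquad\mathcal N=\#\{k:Z_k>0\},\qquad\Lambda_n=\sum_ke^{-\theta x(k)}\mu_k.$$
By (2.29), ${\bf E}\mathcal N\le C$.

Let $\mathcal R$ be the number of $k$ with $|Z_k|\le\delta_n$, plus the number of $k$ such that $Z_k>0$ and $Z_j>0$ for some $j$ with $0<|j-k|\le L^2$. Then
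$${\bf E}\mathcal R\to0.$$
For the first count, apply (2.29) at the levels $x_j\pm\epsilon$. For the second, the two exceedance points are either at least $U/n$ apart, or lie within $U/n$ of an endpoint of $B_k$. So (2.27) and (2.28) apply.

For $|j-k|>L^2$, delete from $Y_j$ the terms $V_l$ with $|l-k|\le L$. Their total variance is $O(1/L)$, so w.o.p. this changes every such $Z_j$ by at most $\delta_n$. Let $\mathcal N_k$ be the number of these $j$ whose modified $Z_j$ is positive. It is $\mathcal F_k$-measurable.

Let $H\in[0,1]$ be a fixed Lipschitz function of finitely many values of $W_n$; for $\alpha>1/2$ take $H=1$. Deleting the same $V_l$ gives an $\mathcal F_k$-measurable $H_k$, with $|H_k-H|\le\delta_n$ w.o.p. For every integer $i\ge0$ we claim that
$$\begin{aligned}(i+1){\bf E}\big[H1\{\mathcal N=i+1\}\big]&=\sum_k{\bf E}\big[H_k1\{Z_k>0\}1\{\mathcal N_k=i\}\big]+o(1)\\&=\sum_ke^{-\theta x(k)}{\bf E}\big[\mu_kH_k1\{\mathcal N_k=i\}\big]+o(1)\\&={\bf E}\big[\Lambda_nH1\{\mathcal N=i\}\big]+o(1).\end{aligned}\tag{2.34}$$
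In checking this we may discard the failure of the overwhelming events.

*First equality.* If $\mathcal R=0$, then $\mathcal N_k=\mathcal N-1$ whenever $Z_k>0$. In general, at most $i+1+\mathcal R$ indices satisfy both $Z_k>0$ and $\mathcal N_k=i$. Indeed, either all of them are counted in $\mathcal R$, or one has no neighbouring exceedance, in which case $\mathcal N-1\le i+\mathcal R$. So the error is $O({\bf E}\mathcal R+\delta_n)$.

*Second equality.* This is (2.29).

*Third equality.* If $\mathcal R=0$, then $\mathcal N_k=\mathcal N$ unless $k$ is within $L^2$ of an exceedance. The total weight of such $k$ is at most $C\min(\Lambda_n,\mathcal NM_n^*)$. This tends to zero in $L^1$, since $\Lambda_n$ is bounded in $L^2$, $\mathcal N$ is tight and $M_n^*\to0$. Also ${\bf E}[\Lambda_n1\{\mathcal R>0\}]\to0$. This proves (2.34).

Take any subsequential limit $(\mathcal N_\infty,\Lambda,W)$ of $(\mathcal N,\Lambda_n,W_n)$. By (2.33), $\Lambda=\sum_je^{-\theta x_j}\mathcal M(\Delta_j)$ is a function of $W$. Passing to the limit in (2.34) gives
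$$(i+1)\,{\bf P}(\mathcal N_\infty=i+1\mid W)=\Lambda\,{\bf P}(\mathcal N_\infty=i\mid W),\qquad i\ge0.$$
Hence, given $W$, the variable $\mathcal N_\infty$ is Poisson with mean $\Lambda$.

**9. End of the proof.** By (2.29), the boundedly many inner bands containing endpoints of the $\Delta_j$ have exceedance probability $o(1)$. Combine this with (2.23), fact (a) of step 5, and ${\bf E}\mathcal R\to0$. The event in (2.9) then differs from $\{\mathcal N=0\}$ with probability $o(1)$. Step 8 proves (2.9), jointly with $W_n$. Positivity of $\mathcal M$ gives (2.10).

Finally, apply (2.20) and (2.21) to $g=2\pi n^{-1/2}1_{(0,\lambda)}$, as in step 4. This gives
$$\sqrt n\,(I^1[J_n]-F)(\lambda)=\sqrt{2\pi}\sum_{\lambda_l<\lambda}f(\lambda_l)w_l+o_P(1).$$
Approximating $f$ by step functions proves the last assertion. $\square$

**Remark 2.1.** Applying the theorem on short intervals gives the size of the unweighted error:
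$$\frac{n^{1-\alpha}}{\log n}\sup_{[0,\pi]}|F_{n,\alpha}-F^{(\alpha)}|\ \xrightarrow{P}\ \Big(\kappa+\frac\nu\kappa\Big)\max f.$$
At $\alpha=1/2$, the trial function $e^{2ix}$ and Schur's test give $2.24<\kappa\le2\sqrt2$. So $\kappa+1/\kappa>2.68$, whereas a Gaussian approximation would predict 2.

**Remark 2.2.** With the normalization (2.2), the variance constant in Ibragimov's limit is $2\pi$, as above, rather than the $4\pi$ printed in [17]. For white noise this is checked directly at $\lambda=\pi$.

## 3. Confidence region in the uniform norm.

Write $\mathcal M_f$ to show the dependence on $f$. For $\delta\in(0,1)$, let $z_\delta(f)$ be the unique root of
$${\bf E}\exp\big(-e^{-z/\kappa}\mathcal M_f([0,\pi])\big)=1-\delta.$$
For $\alpha>1/2$ it is simply $\kappa\log(\pi/|\log(1-\delta)|)$. Let $\hat f=\Phi_p*J_n$, with $p=\lceil n^{1/4}\rceil$.

**Theorem 3.1.** *Under the conditions of Theorem 2.1,*
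$${\bf P}\Big(|F_{n,\alpha}(\lambda)-F^{(\alpha)}(\lambda)|\le n^{\alpha-1}\hat f(\lambda)\big(b_n+z_\delta(\hat f)\big)\ \text{ for all }\lambda\in[0,\pi]\Big)\to1-\delta.$$

**Proof.** The function $\hat f-{\bf E}\hat f$ is a trigonometric polynomial of degree less than $p$. By (2.12), (2.14) and Bernstein's inequality, its uniform norm is at most $\sqrt{p/n}\log^2n$ w.o.p. Its Hölder constant is then at most $Cp^s\sqrt{p/n}\log^2n\to0$.

Also ${\bf E}\hat f=\Phi_p*\Phi_n*f$ satisfies (2.1) and is within $Cp^{-s}$ of $f$. Thus w.o.p. $\hat f$ has bounded Hölder constant and $b_n|\hat f/f-1|_\infty\to0$.

It remains to check that $z_\delta(f_i)\to z_\delta(f)$ whenever $f_i\to f$ uniformly with bounded Hölder constants. The bound (2.32) holds uniformly also when the two kernels are built from different such densities. The mean densities and the off-diagonal covariances converge pointwise. Dominated convergence therefore gives $\mathcal M_{f_i}([0,\pi])\to\mathcal M_f([0,\pi])$ in $L^2$. The limit distribution function in (2.10) is continuous and strictly increasing, so its quantiles converge. $\square$

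## 4. Minimax approach at the critical order.

We now show that no estimate removes the factor $\log n$ at $\alpha=1/2$, and we find the best constant. Let $\Sigma$ be the class of even periodic densities satisfying (2.1). For an estimate $T_n$ with values in $C[0,\pi]$, put
$$\mathcal L(T_n,f)=\frac{\sqrt n}{\log n}\sup_{[0,\pi]}\frac{|T_n-F^{(1/2)}|}{f}.$$

**Theorem 4.1.**
$$\lim_{n\to\infty}\inf_{T_n}\sup_{f\in\Sigma}{\bf P}_f\big(\mathcal L(T_n,f)>y\big)=\begin{cases}1,&y<2/(2s+1),\\0,&y>2/(2s+1).\end{cases}$$

**Proof.**

**1. Upper bound.** Use $p=\lceil n^{1/(2s+1)}\rceil$ bands of length $\pi/p$. Let $\mathcal P$ average a function over each band, and take $T_n=I^{1/2}[\mathcal PJ_n]$. All bounds below are uniform over $\Sigma$.

The kernel $(\lambda-t)_+^{-1/2}$ differs from its band averages by $O(p^{-1/2})$ in $L^1$. The function $\mathcal Pf-f$ is $O(p^{-s})$ and has zero band averages. So the bias of $T_n$ is $O(p^{-s-1/2}+n^{-s})=O(n^{-1/2})$.

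The normalized centered error is
$$\sqrt n\,(T_n-{\bf E}T_n)(\lambda)/f(\lambda)=Q\big(\sqrt f\,\Pi(\mathcal Pg_\lambda)\Pi\sqrt f\big)/f(\lambda).$$
The estimates (2.20) and (2.21) hold for the present bands too. They replace this operator, with a small error, by $\sum c_l\Pi_l$, where $c_l=(\mathcal Pg_\lambda)(\lambda_l)f(\lambda_l)/f(\lambda)\le C\sqrt{p/n}$.

The corresponding variance is at most $2\log p+C$: the two bands nearest to $\lambda$ contribute $O(1)$, and Jensen's inequality applies on the others. By (2.13), the exponential moments at $\pm1$ are at most $Cp$. So at each $\lambda$ the normalized centered error exceeds $(2+\epsilon)\log p+1$ in modulus with probability $O(p^{-1-\epsilon})$.

Take a union bound on a net of mesh $p^{-1-\epsilon/2}$. By (2.12), $|\mathcal P(J_n-{\bf E}J_n)|_\infty\le\sqrt{p/n}\log^2n$ w.o.p. Hence $\sqrt n(T_n-{\bf E}T_n)$ varies by $O(p^{-\epsilon/4}\log^2n)$ between net points. This proves the upper bound.

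**2. Lower bound.** We use two published results.

By [10, Theorems 1.1 and 1.2], see also [11], the experiment indexed by $\Sigma$ is asymptotically equivalent in Le Cam's sense to observing
$$\log f(t)\,dt+2\sqrt{\pi/n}\,dW(t),\qquad t\in[-\pi,\pi].$$
Their hypotheses hold because $\Sigma$ is bounded away from zero and is bounded in the Besov spaces $B^{s'}_{2,2}$ and $B^{s'}_{6,6}$ for $1/2<s'<s$. Our loss is an indicator, so it suffices to work in this model.

By [7, Theorem 1.2], a centered Gaussian field on $\{0,\dots,p-1\}$ with covariance $\log p-\log_+|i-j|+O(1)$, uniformly in $i,j$, has maximum $(\sqrt2+o_P(1))\log p$.

Fix $0<q<1/(2s+1)$ and $V>0$, and let $p=\lfloor n^q\rfloor$. Consider the prior
$$\log f(t)=\frac2{\sqrt n}\sum_{j=1}^p\vartheta_j\cos jt,\qquad\vartheta_j\ \text{independent }N(0,V).$$
With prior probability tending to one, $|\log f|_\infty\le\sqrt{p/n}\log n$. Bernstein's inequality then gives $f\in\Sigma$. Since $q<1/2$, we also have, uniformly on $[0,\pi]$,
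$$\sqrt n\,\big(F^{(1/2)}-I^{1/2}[1]\big)=2\sum_j\vartheta_jI^{1/2}[\cos j\,\cdot]+o(1).$$

Each $\vartheta_j$ is observed with independent standard normal noise. The posterior coordinates are thus independent and normal, with variance $V/(1+V)$. By Anderson's inequality [2], for every estimate the Bayes probability of $\{\mathcal L\le y\}$ is at most
$${\bf P}\Big(\sqrt{V/(1+V)}\,\max_{0\le i<p}|G(1+i/p)|\le(y+o(1))\log n\Big)+o(1).$$
Here $G=2\sum_{j\le p}\xi_jI^{1/2}[\cos j\,\cdot]$, with independent standard normal $\xi_j$.

On $[1,2]$ we have $I^{1/2}[\cos j\,\cdot](\lambda)=j^{-1/2}\cos(j\lambda-\pi/4)+O(1/j)$. Hence
$$\operatorname{Cov}(G(\lambda),G(\lambda'))=2\sum_{j\le p}\frac{\cos j(\lambda-\lambda')+\sin j(\lambda+\lambda')}j+O(1)=2\log\frac1{|\lambda-\lambda'|\vee p^{-1}}+O(1).$$
So the maximum of $G$ on the grid is $(2q+o_P(1))\log n$. The Bayes probability tends to zero whenever $y<2q\sqrt{V/(1+V)}$. Let $V\to\infty$ and $q\uparrow1/(2s+1)$. $\square$

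Thus at the critical order the estimate $F_{n,1/2}$ has the optimal rate $\log n/\sqrt n$ at each $f\in\Sigma$. Its constant exceeds the minimax one by the factor $(s+\frac12)(\kappa+1/\kappa)$.

## 5. Concluding remarks.

**A. The endpoint $\alpha=1$.** Formally, $K$ becomes the projection onto constants, so $\kappa=1$, $\sigma^2=1/12$ and $d_1=e^{-1}$. Formula (2.10) then centers $\sup J_n/f$ at $\log n+\frac12\log\log n+\frac12\log(\pi/12)$. This is the centering given by Rice's formula for the periodogram, and is a check on (2.6).

**B. Smoothed estimates.** Theorem 4.1 gives only the leading order for the smoothed estimate. We expect its fluctuations to involve critical chaos, as for Gaussian fields, but we have not proved this.

**C. Non-Gaussian sequences.** Steps 2, 4 and 6 use the Gaussian assumption essentially. For linear processes we expect a fourth-cumulant correction to the field in (2.8). This remains open.
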